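\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Quantum invariant matrices of finite size and the Jones index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify, up to distribution, the self-adjoint families of $n\times n$ matrices over a von Neumann algebra with a faithful normal state which are invariant under conjugation by $O_n^+$ ($n\geq 2$), or by $H_n^+$ or $S_n^+$ ($n\geq 4$). The complete invariant is an algebra with one or two conditional expectations. Apart from evident identities, the only restriction is that the spectra of their indices lie in the union of an explicit interval and a discrete series. In particular an ergodic $O_n^+$-invariant self-adjoint matrix is determined by its eigenvalues and their multiplicities. These need not be integers, and we find all their possible values. Every infinite self-adjoint $O^+$-invariant family with trivial invariant subalgebra is a limit of ergodic finite families. The same statement for tracial families is false, because Connes' embedding problem has a negative answer.
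\end{abstract}

\maketitle

\section{Introduction}

The law of a unitarily invariant random Hermitian $n\times n$ matrix is a mixture of orbital measures, and an orbit is given by a list of eigenvalues with integer multiplicities adding up to $n$. For several matrices the list is replaced by the algebra with trace that they generate. By a theorem of Procesi \cite{pro}, a complex algebra with trace embeds in the $n\times n$ matrices over a commutative algebra exactly when it satisfies the Cayley--Hamilton identity of degree $n$. The finite theory also explains the infinite one: Olshanski and Vershik \cite{ov} obtained the ergodic unitarily invariant laws on infinite Hermitian matrices as limits of orbital measures.

Since the de Finetti theorem of K\"ostler and Speicher \cite{ks}, the symmetries used in free probability have been free quantum groups. Curran and Speicher \cite{cs} studied their action by conjugation on matrices with noncommutative entries. They showed that a self-adjoint family of \emph{infinite} matrices is $O^+$-invariant if and only if it is uniformly $R$-cyclic over a subalgebra, and proved a similar result for $H^+$. When the subalgebra is $\C$, a single self-adjoint matrix is described by the law of its entry $x_{11}$, which can be any compactly supported freely infinitely divisible law.

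This is more than the obvious orbits can account for. Let $A$ be a Hermitian scalar matrix and let $u$ be the fundamental matrix of $O_n^+$. The limits of the matrices $u^tAu$ as $n\to\infty$ all have integer-valued free L\'evy measures (Remark \ref{integer}), so even the free Poisson law of rate $1/2$ is missed. We are led to a question which does not seem to have been considered: \emph{which eigenvalue multiplicities can a quantum invariant $n\times n$ matrix have and, for families, what replaces the Cayley--Hamilton identity?} We show that the answer is a restriction on a Jones index.

Let $X_1,\dots,X_s\in M_n(M)$ be a self-adjoint family over a W$^*$-probability space $(M,\varphi)$. Let $\tr(Y)=n^{-1}\sum_i y_{ii}$, viewed as a conditional expectation of $M_n(M)$ onto $M\cdot 1$. The \emph{envelope} of the family is the smallest von Neumann algebra $\mc A\subset M_n(M)$ which contains $1,X_1,\dots,X_s$ and is stable under $\tr$. It is an example of an \emph{$O$-system}, by which we mean
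\begin{itemize}
\item a faithful normal conditional expectation $E:\mc A\to\mc B$ of von Neumann algebras,
\item a faithful normal state $\varphi$ on $\mc B$,
\item a self-adjoint family $a_1,\dots,a_s\in\mc A$ which lies in no proper $E$-stable unital von Neumann subalgebra.
\end{itemize}
Isomorphisms of systems are required to preserve all of these data.

If $E$ has finite index, then $\Ind E$ is a positive central element of $\mc A$ (Section \ref{sec:index}). For an integer $N\geq4$ put
\[
t_1=N,\qquad t_{k+1}=N(1-1/t_k),\qquad t_\infty=\lim_k t_k=\tfrac12\bigl(N+\sqrt{N^2-4N}\bigr),
\]
and
\[
I_N=[1,t_\infty]\cup\{t_1,t_2,\dots\}=[1,t_\infty]\cup\Bigl\{N,\ N-1,\ \tfrac{N(N-2)}{N-1},\dots\Bigr\}.
\]
We call $E$ \emph{$N$-admissible} if it has finite index and the spectrum of $\Ind E$ lies in $I_N$. The remaining notation is recalled in Section \ref{sec:prelim}.

\begin{maintheorem}\label{orth}
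Let $n\geq2$. Passing to the envelope gives a bijection between
\begin{enumerate}
\item the joint distributions of the entries of self-adjoint $O_n^+$-invariant families $X_1,\dots,X_s$ of $n\times n$ matrices over W$^*$-probability spaces, and
\item the isomorphism classes of $O$-systems for which $E$ is $n^2$-admissible.
\end{enumerate}
The inverse map is given by
\begin{equation}\label{moments}
\varphi\bigl(x^{(r_1)}_{j_1j_2}\cdots x^{(r_k)}_{j_{2k-1}j_{2k}}\bigr)=\sum_{\substack{\pi,\sigma\in NC(k)\\ \widetilde\sigma\leq\ker\mathbf j}}W_{NC_2(2k),n}(\widetilde\pi,\widetilde\sigma)\,n^{|\pi|}\,\varphi\bigl(E^{(\pi)}[a_{r_1},\dots,a_{r_k}]\bigr).
\end{equation}
The algebra $\mc B$ is the fixed point algebra of the action of $O_n^+$ on the von Neumann algebra of the entries. The distribution is tracial if and only if $\varphi\circ E$ is a trace.
\end{maintheorem}

Call an invariant family \emph{ergodic} if $\mc B=\C$. These families play the part of the orbital measures. Put
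\[
q_1=\frac1n,\qquad q_{k+1}=\frac1{n-q_k},\qquad q_\infty=\lim_kq_k=\tfrac12\bigl(n-\sqrt{n^2-4}\bigr).
\]

\begin{maintheorem}\label{mult}
Let $n\geq2$ and let $X$ be an ergodic $O_n^+$-invariant self-adjoint matrix. Then its spectral decomposition $X=\sum_\alpha\lambda_\alpha P_\alpha$ is finite, and the multiplicities $m_\alpha=\sum_i(P_\alpha)_{ii}$ are scalars. The pairs $(\lambda_\alpha,m_\alpha)$ determine the distribution of the entries, which is tracial. Distinct real numbers $\lambda_\alpha$ and positive numbers $m_\alpha$ arise in this way if and only if
\[
\sum_\alpha m_\alpha=n\qquad\text{and}\qquad m_\alpha\in\{q_1,q_2,\dots\}\cup[q_\infty,n]\quad\text{for all }\alpha.
\]
In particular $X$ has at most $n^2$ eigenvalues, and this bound is attained.
\end{maintheorem}

Since $q_\infty\to0$ as $n\to\infty$, the restriction disappears in the limit. This supplies the missing orbits. In the next statement, convergence means convergence of all joint moments of the entries.

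\begin{maintheorem}\label{limit}
Let $X_1,\dots,X_s$ be a self-adjoint family of infinite matrices over a W$^*$-probability space $(M,\varphi)$ which is uniformly $R$-cyclic with respect to $\varphi$.
\begin{enumerate}
\item The family is a limit, as $n\to\infty$, of ergodic $O_n^+$-invariant families.
\item There is such a family for which $\varphi$ is a trace, but which is not a limit of tracial ergodic $O_n^+$-invariant families.
\end{enumerate}
\end{maintheorem}

By \cite[Section 5]{cs}, the hypothesis holds for every self-adjoint $O^+$-invariant family whose invariant subalgebra is $\C$. Part (2) uses the negative solution of Connes' embedding problem \cite{mip}.

For the smaller quantum groups the envelope has more structure. Let $\Delta(Y)$ be the diagonal part of a matrix $Y$, and let $J$ be the projection with all entries $1/n$. For $H_n^+$ we require the envelope to be stable under $\Delta$ as well, and for $S_n^+$ also to contain $J$. Accordingly, an \emph{$H$-system} has in addition an algebra $\mc B\subset\mc D\subset\mc A$ and a normal conditional expectation $F:\mc A\to\mc D$ with $EF=E$. An \emph{$S$-system} has moreover a projection $e\in\mc A$ such that
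\begin{equation}\label{jones}
F(e)=1/n,\qquad ede=E(d)e\quad(d\in\mc D).
\end{equation}
The minimality condition on $a_1,\dots,a_s$ now refers to subalgebras which are stable under $E$ and $F$ and, for $S$-systems, contain $e$.

\begin{maintheorem}\label{hyper}
Let $n\geq4$. For self-adjoint families of $n\times n$ matrices over W$^*$-probability spaces, passing to the envelope gives bijections between
\begin{enumerate}
\item the $H_n^+$-invariant distributions and the isomorphism classes of $H$-systems for which both $F$ and $E|_{\mc D}$ are $n$-admissible;
\item the $S_n^+$-invariant distributions and the isomorphism classes of $S$-systems for which $F$ is $n$-admissible.
\end{enumerate}
\end{maintheorem}

For finite $n$, \cite[Theorem 4.4]{cs} describes the invariant linear functionals by one coefficient for each partition. The problem solved here is to decide which of them come from states. For finite de Finetti theorems in the case of sequences, see \cite{cur,bcs,wang}.

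All four theorems rest on one statement, Theorem \ref{average}: for $N\geq 4$, a conditional expectation is an average of $N$ representations if and only if it is $N$-admissible. For $\mc A=\C^2$ and $\mc B=\C$ this is the theorem of Kruglyak, Rabanovich and Samoilenko \cite{krs} on scalars which are sums of $N$ projections. The discrete series had appeared earlier in Popa's work on relative dimensions and commuting squares of subfactors \cite{popa}. Our proof of necessity adapts ideas from these two papers.

The closest work on the existence side is that of De Commer and Yamashita \cite{dy}, who classified the ergodic actions of $SU_q(2)$ up to Morita equivalence by weighted graphs. When $\mc B=\C$, the bimodule built in Lemma \ref{tl} corresponds to one of their graphs, a star with one arm for each simple summand of $\mc A$. The actions underlying Theorem \ref{mult} can therefore also be obtained from \cite{dy} by monoidal equivalence \cite{bdv}. Our positivity argument is a concrete instance of the reconstruction of actions from tensor functors \cite{bdv,pr,nesh}. What is new is the identification of the data which come from matrices, and the sufficiency of the index condition for an arbitrary fixed point algebra and for all three quantum groups.

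Section \ref{sec:prelim} collects background, and Section \ref{sec:average} proves the theorem on averages. Section \ref{sec:env} reduces the classification to an embedding problem. That problem is solved for $O_n^+$ in Section \ref{sec:o}, which contains the proofs of Theorems \ref{orth}--\ref{limit}, and for $H_n^+$ and $S_n^+$ in Section \ref{sec:h}. Section \ref{sec:conc} has examples and remaining questions.

\section{Notations and preliminaries}\label{sec:prelim}

Subalgebras and representations are unital. A W$^*$-probability space is a von Neumann algebra with a faithful normal state, which need not be a trace. We fix an involution $r\mapsto\bar r$ of $\{1,\dots,s\}$, and call a family self-adjoint if $X_r^*=X_{\bar r}$.

\subsection{Partitions}
We follow the notation of \cite{cs,ns}. Thus $NC(k)$ is the set of noncrossing partitions, $|\pi|$ is the number of blocks, joins are taken among all partitions, and $\pi\leq\ker\mathbf i$ means that the multi-index $\mathbf i$ is constant on the blocks of $\pi$. For a conditional expectation $E$, the nested moment $E^{(\pi)}[a_1,\dots,a_k]$ is computed recursively: apply $E$ to the product of the arguments in an interval block, and absorb the result in a neighbouring argument.

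The fattening $\pi\mapsto\widetilde\pi$ is the bijection from $NC(k)$ to the set $NC_2(2k)$ of noncrossing pairings which replaces a block $i_1<\dots<i_l$ by the pairs $(2i_1-1,2i_l)$, $(2i_1,2i_2-1),\dots,(2i_{l-1},2i_l-1)$. We use the well known identity
\begin{equation}\label{euler}
|\widetilde\pi\vee\widetilde\sigma|=k+2|\pi\vee\sigma|-|\pi|-|\sigma|.
\end{equation}
It is Euler's formula, applied to each component of the planar graph whose vertices are the blocks of $\pi$ and of $\sigma$ and whose edges are the $k$ points.

\subsection{Free quantum groups}
Let $G$ be $O_n^+$, $H_n^+$ or $S_n^+$. Its fundamental matrix $u=(u_{ij})$ is orthogonal with self-adjoint entries. For $H_n^+$ and $S_n^+$, distinct entries of a row or column have product zero. For $S_n^+$, the rows and columns also sum to $1$. Let $D(k)$ consist respectively of the noncrossing pairings, the noncrossing partitions with even blocks, or all noncrossing partitions.

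Throughout, $n\geq2$ for $O_n^+$ and $n\geq4$ otherwise. The matrix $(n^{|\pi\vee\sigma|})_{\pi,\sigma\in D(k)}$ is then invertible. If $W_{D(k),n}$ is its inverse, the Haar state is given by the Weingarten formula \cite{bc,bs}
\[
\int u_{i_1j_1}\cdots u_{i_kj_k}=\sum_{\substack{\pi,\sigma\in D(k)\\ \pi\leq\ker\mathbf i,\ \sigma\leq\ker\mathbf j}}W_{D(k),n}(\pi,\sigma).
\]
It extends to a faithful normal trace on $L^\infty(G)$.

A family $X_r=(x_{ij}^{(r)})$ is \emph{$G$-invariant} if $\varphi\otimes\id$, applied to any monomial in the entries of the matrices $u^tX_ru$, gives the corresponding moment of the $X_r$ times $1$. Equivalently, the moments have the form
\begin{equation}\label{easy}
\varphi\bigl(x^{(r_1)}_{j_1j_2}\cdots x^{(r_k)}_{j_{2k-1}j_{2k}}\bigr)=\sum_{\sigma\in D(2k),\ \sigma\leq\ker\mathbf j}c_{\sigma,\mathbf r}
\end{equation}
for some scalars $c_{\sigma,\mathbf r}$. This is \cite[Theorem 4.4]{cs}, whose proof is valid for every $n$. For a self-adjoint invariant family, $X_r\mapsto u^tX_ru$ defines a normal coaction $\beta$ on the von Neumann algebra of the entries. Its fixed point algebra is the range of $(\id\otimes\int)\beta$, see \cite[Section 4]{cs}.

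\subsection{Index}\label{sec:index}
A faithful normal conditional expectation $E:\mc A\to\mc B$ has \emph{finite index} if $KE-\id$ is completely positive for some $K$. We need the following facts from \cite[Proposition 3.3 and Th\'eor\`eme 3.5]{bdh}, see also \cite{fk}. If $E$ has finite index, then $\mc A$ is a self-dual Hilbert $\mc B$-module for $\langle a,c\rangle=E(a^*c)$. It has a \emph{basis} $(v_i)$, possibly infinite. This means that $E(v_i^*v_j)$ is zero for $i\neq j$ and a projection for $i=j$, and that
\[
a=\sum_iv_iE(v_i^*a)\qquad(a\in\mc A).
\]
The sum $\Ind E=\sum_iv_iv_i^*$ converges to a central element of $\mc A$ which does not depend on the basis, and $\Ind E\geq1$. Both sums converge $\sigma$-weakly.

For example, let $E=\sum_\alpha\Tr(\Lambda_\alpha\,\cdot\,)$ be a faithful state on a finite sum $\bigoplus_\alpha M_{d_\alpha}(\C)$. Normalized matrix units which diagonalize the $\Lambda_\alpha$ form a basis, and so
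\begin{equation}\label{stateindex}
\Ind E=\bigoplus_\alpha\Tr(\Lambda_\alpha^{-1}).
\end{equation}

\subsection{Temperley--Lieb diagrams}
For $\delta\geq2$, let $TL_m(\delta)$ be the algebra spanned by the noncrossing pairings of $m$ upper and $m$ lower points, in which a closed loop has value $\delta$. It is a C$^*$-algebra, and closing up diagrams defines a faithful positive trace $\Tr$ on it \cite{jones}.

A \emph{correspondence} over a von Neumann algebra $R$ is a self-dual right Hilbert $R$-module with a normal left action of $R$. Direct sums and tensor products are taken with their self-dual completions, and bounded module maps are adjointable \cite{pas}. Suppose that $\mc X$ is a correspondence and that $\cap:\mc X\otimes_R\mc X\to R$ is a bounded bimodule map with
\begin{equation}\label{zigzag}
\cap\cap^*=\delta,\qquad(\cap\otimes\id)(\id\otimes\cap^*)=\id .
\end{equation}
Together with their adjoints, these are the defining relations of the Temperley--Lieb category (see e.g.\ \cite[Theorem 1.4]{dy}). So all diagrams act on the tensor powers of $\mc X$, compatibly with composition, tensor products and adjoints.

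\section{Averages of representations}\label{sec:average}

In this section $N\geq4$ is an integer, $E:\mc A\to\mc B$ is a faithful normal conditional expectation, and $\varphi$ is a faithful normal state on $\mc B$.

\begin{definition}
We say that $E$ is an \emph{average of $N$ representations} if there are normal representations $\rho_1,\dots,\rho_N$ of $\mc A$ on one Hilbert space $\mc K$ which all restrict to the same faithful representation $\rho_0$ of $\mc B$, and
\[
\frac1N\sum_{k=1}^N\rho_k(a)=\rho_0(E(a))\qquad(a\in\mc A).
\]
\end{definition}

\begin{theorem}\label{average}
$E$ is an average of $N$ representations if and only if it is $N$-admissible. In that case the representations can be chosen faithful.
\end{theorem}

Both directions use the increasing function $\Phi(t)=N/(N-t)$ on $[0,N)$. It maps $[1,t_\infty]$ into itself and $t_{k+1}$ to $t_k$. Hence
\begin{equation}\label{stable}
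\Phi(I_N\setminus\{N\})\subset I_N .
\end{equation}
It also maps each gap $(t_{k+2},t_{k+1})$ onto $(t_{k+1},t_k)$, and the last gap $(N-1,N)$ onto $(N,\infty)$.

\subsection{Necessity}
Let $\omega=e^{2\pi i/N}$ and $Z=\diag(\omega,\omega^2,\dots,\omega^N)$. For any $N\times N$ operator matrix $Y$ we have
\begin{equation}\label{clock}
\sum_{k=1}^NZ^kYZ^{-k}=N\Delta(Y).
\end{equation}
The next lemma is contained in \cite{krs}. We include the short proof.

\begin{lemma}\label{sums}
If $t\geq1$ and $t\cdot1$ is a sum of $N$ projections in a nonzero unital C$^*$-algebra, then $t\in I_N$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of such $t$. Clearly $\Sigma\subset[1,N]$. Suppose $t=f_1+\dots+f_N$ with $t<N$. The projections $g_k=1-f_k$ sum to $N-t$. So $Q=\bigl((N-t)^{-1}g_kg_l\bigr)_{k,l}$ is a projection below $g=\diag(g_1,\dots,g_N)\neq0$. By \eqref{clock}, the $N$ projections $Z^kQZ^{-k}\leq g$ sum to $\Phi(t)g$. Thus $\Phi(t)\in\Sigma$. If $\Sigma$ met a gap of $I_N$, iteration would give a point of $\Sigma$ larger than $N$.
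\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{average}]
Let $\rho=\diag(\rho_1,\dots,\rho_N)$ act on $\mc K^N$. It is faithful because $\rho_0\circ E$ is. The $k$-th entry of $\rho(NE(a)-a)$ is $\sum_{l\neq k}\rho_l(a)$, so $NE-\id$ is completely positive. Let $(v_i)$ be a basis.

With $J$ of size $N$ we have $J\rho(a)J=\rho(E(a))J$. The operators $\rho(v_i)J$ are therefore partial isometries with orthogonal ranges, and
\[
f=\sum_i\rho(v_i)J\rho(v_i)^*
\]
is a projection. The basis expansion gives $f\rho(a)J=\rho(a)J$. So the range of $f$ is the closed span of $\rho(\mc A)J\mc K^N$, and $f$ commutes with $\rho(\mc A)$. The same is true of $f_k=Z^kfZ^{-k}$. By \eqref{clock},
\[
f_1+\dots+f_N=N\Delta(f)=\rho(\Ind E).
\]
This element is central in $C^*(1,f_1,\dots,f_N)$. If $t$ is in its spectrum, then $\rho(\Ind E)-t$ generates a proper closed ideal. Applying Lemma \ref{sums} to the quotient gives $t\in I_N$.
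\end{proof}

\subsection{Sufficiency}
Put $\delta=\sqrt N$. The bimodules associated with $\mc B\subset\mc A$ can be normalized to have loop values $\delta$ over $\mc B$ and $\delta^{-1}\Ind E$ over $\mc A$. The second value is in general smaller than $\delta$. We make up the difference by attaching a chain of further copies of $\mc A$. Admissibility is the condition under which this process never requires a negative weight.

Let $\cap_m\in NC_2(2m)$ be the pairing with $m$ nested arcs. For $\sigma\in NC(2k)$, let $d_\sigma\in TL_{2k}(\delta)$ be the diagram determined by $\cap_{2k}\circ(\id\otimes d_\sigma)=\widetilde\sigma$. The $d_\sigma$ form a basis, and
\begin{equation}\label{gram}
\Tr(d_\pi^*d_\sigma)=\delta^{|\widetilde\pi\vee\widetilde\sigma|}.
\end{equation}

\begin{lemma}\label{tl}
Suppose that $E$ is $N$-admissible. For each $k$ there are a Hilbert $\mc B$-module $\mc E$, a $*$-representation of $TL_{2k}(\delta)$ on $\mc E$, and a multilinear map $\xi:\mc A^k\to\mc E$, such that for all $\sigma\in NC(2k)$
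\[
\bigl\langle\xi(a_1,\dots,a_k),\,d_\sigma\,\xi(c_1,\dots,c_k)\bigr\rangle=\delta^{|\sigma|}E^{(\sigma)}[a_k^*,\dots,a_1^*,c_1,\dots,c_k].
\]
\end{lemma}

\begin{proof}
We define central projections $z_j$ and central elements $h_j\in\mc Az_j$ for $j\geq 1$. Start with $z_1=1$ and $h_1=\Ind E$. Let $z_{j+1}$ be the support of
\[
w_j=\delta z_j-\delta^{-1}h_j,
\]
and let $h_{j+1}=\Phi(h_jz_{j+1})$, computed in $\mc Az_{j+1}$. The point $N$ is isolated in $I_N$. So by induction and \eqref{stable}, each $h_j$ is defined and has spectrum in $I_N$ as an element of $\mc Az_j$, where we allow $z_j=0$. The element $w_j$ is positive and invertible in $\mc Az_{j+1}$, with inverse $\delta^{-1}h_{j+1}$.

Put $R_0=\mc B$, $R_j=\mc Az_j$ for $j\geq1$, and $R=\bigoplus_{j\geq0}R_j$. There are normal unital homomorphisms $R_j\to R_{j+1}$, namely the inclusion for $j=0$ and multiplication by $z_{j+1}$ otherwise. There are also $R_j$-bimodule maps
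\[
T_j:R_{j+1}\to R_j,\qquad T_0=\delta E,\qquad T_j(a)=w_ja\quad(j\geq1).
\]
Let $\mc Y_j$ be $R_{j+1}$ as an $R_j$-$R_{j+1}$ bimodule, with inner product $a^*c$. Let $\mc Y_j'$ be $R_{j+1}$ as an $R_{j+1}$-$R_j$ bimodule, with inner product $T_j(a^*c)$. Then $\mc X=\bigoplus_j(\mc Y_j\oplus\mc Y_j')$ is a correspondence over $R$. Define $\cap$ on $\mc X\otimes_R\mc X$ by
\[
\cap(a\otimes c)=T_j(ac)\in R_j\ \text{ on }\mc Y_j\otimes\mc Y_j',\qquad
\cap(a\otimes c)=ac\in R_{j+1}\ \text{ on }\mc Y_j'\otimes\mc Y_j,
\]
and by zero on the other summands. These bimodule maps are the inner products with the vectors $\zeta_j=1\otimes1\in\mc Y_j\otimes\mc Y_j'$ and $\zeta_j'\in\mc Y_j'\otimes\mc Y_j$, where
\[
\zeta_0'=\delta^{-1}\sum_iv_i\otimes v_i^*,\qquad\zeta_j'=w_j^{-1}\otimes1\quad(j\geq1).
\]
The series converges in the self-dual completion, since its terms are orthogonal and $\sum v_iv_i^*$ converges. We have
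\[
\langle\zeta_0,\zeta_0\rangle=\delta,\qquad\langle\zeta_j,\zeta_j\rangle+\langle\zeta_{j-1}',\zeta_{j-1}'\rangle=w_j+\delta^{-1}h_j=\delta z_j\quad(j\geq1).
\]
Thus $\cap$ is bounded, $\cap^*(1)=\sum_j(\zeta_j+\zeta_j')$, and $\cap\cap^*=\delta$.

The map $(\cap\otimes\id)(\id\otimes\cap^*)$ sends $y\in\mc Y_j'$ to $y\cdot1$. It sends $y\in\mc Y_0$ to $\sum_iE(yv_i)v_i^*$, and $y\in\mc Y_j$ with $j\geq1$ to $w_jyw_j^{-1}$. Each of these equals $y$. So \eqref{zigzag} holds, and $TL_{2k}(\delta)$ acts on the Hilbert $\mc B$-module $\mc E=1_{R_0}\mc X^{\otimes2k}1_{R_0}$.

For $a\in\mc A$ let $\xi(a)=a\otimes1=1\otimes a\in\mc Y_0\otimes\mc Y_0'$, and put $\xi(a_1,\dots,a_m)=\xi(a_1)\otimes\dots\otimes\xi(a_m)$. Then
\[
\cap\,\xi(a)=\delta E(a),\qquad(\id\otimes\cap\otimes\id)\,\xi(a,c)=\xi(ac).
\]
Removing interval blocks one at a time, we see that for $\sigma\in NC(m)$ the diagram $\widetilde\sigma:\mc X^{\otimes2m}\to R$ sends $\xi(a_1,\dots,a_m)$ to $\delta^{|\sigma|}E^{(\sigma)}[a_1,\dots,a_m]$.

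Finally, for $y$ in one of $\mc Y_0,\mc Y_0'$, regard $y^*$ as an element of the other. By construction $\langle y,\eta\rangle=\cap(y^*\otimes\eta)$ for all $\eta\in\mc X$. Iterating, we get
\[
\langle\xi(a_1,\dots,a_k),\eta\rangle=\cap_{2k}\bigl(\xi(a_k^*,\dots,a_1^*)\otimes\eta\bigr)\qquad(\eta\in\mc X^{\otimes2k}).
\]
Taking $\eta=d_\sigma\,\xi(c_1,\dots,c_k)$ gives the formula.
\end{proof}

Let $\mc F$ be the free unital $*$-algebra on symbols $[a]_i$, for $a\in\mc A$ and $1\leq i\leq N$, which are linear in $a$ and satisfy $[a]_i^*=[a^*]_i$. Define a linear map $\Psi:\mc F\to\mc B$ by $\Psi(1)=1$ and
\[
\Psi\bigl([a_1]_{i_1}\cdots[a_m]_{i_m}\bigr)=\sum_{\substack{\pi,\sigma\in NC(m)\\ \pi\leq\ker\mathbf i}}W_{NC(m),N}(\pi,\sigma)\,N^{|\sigma|}E^{(\sigma)}[a_1,\dots,a_m].
\]

\begin{lemma}\label{relations}
$\Psi$ vanishes on the two-sided ideal generated by the elements
\[
[1]_j-1,\qquad[a]_j[c]_j-[ac]_j,\qquad\sum_i[a]_i-N[E(a)]_j .
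\]
\end{lemma}

\begin{proof}
Call a $\mc B$-valued function of $\mathbf i\in\{1,\dots,N\}^m$ \emph{planar} if it is a combination, with coefficients in $\mc B$, of the indicator functions of $\{\pi\leq\ker\mathbf i\}$ for $\pi\in NC(m)$. For $\sigma\in NC(m)$, its \emph{$\sigma$-sum} is the sum of its values over $\{\sigma\leq\ker\mathbf i\}$. The Gram matrix is invertible, so a planar function with vanishing $\sigma$-sums is zero. By definition, $\Psi([a_1]_{i_1}\cdots[a_m]_{i_m})$ is the planar function whose $\sigma$-sums are $N^{|\sigma|}E^{(\sigma)}[a_1,\dots,a_m]$.

Multiply one of the three elements on both sides by words, and apply $\Psi$. Regard the result as a function of all the free indices, with $j$ in position $l$. This function is planar. Indeed, planarity is preserved by inserting an index on which nothing depends, by equating two adjacent indices, and by summing over an index. It remains to compare the $\sigma$-sums of the two terms. Let $\sigma^-$ be $\sigma$ with the point $l$ deleted. Put $\varepsilon=N$ if $\{l\}$ is a block of $\sigma$ and $\varepsilon=1$ otherwise, so that $\varepsilon N^{|\sigma^-|}=N^{|\sigma|}$.

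For the first element the two sums are $N^{|\sigma|}E^{(\sigma)}[\dots,1,\dots]$ and $\varepsilon N^{|\sigma^-|}E^{(\sigma^-)}[\dots]$. They agree because $E$ is a unital bimodule map.

For the second they are $N^{|\sigma|}E^{(\sigma')}[\dots,a,c,\dots]$ and $N^{|\sigma|}E^{(\sigma)}[\dots,ac,\dots]$, where $\sigma'$ is obtained by doubling the point $l$ inside its block. These agree by definition.

For the third they are $\varepsilon N^{|\sigma^-|+1}E^{(\sigma^-\cup\{\{l\}\})}[\dots,a,\dots]$ and $N^{|\sigma|+1}E^{(\sigma)}[\dots,E(a),\dots]$. These agree by the bimodule property.
\end{proof}

\begin{lemma}\label{positive}
If $E$ is $N$-admissible, then $\Psi(y^*y)\geq0$ for all $y\in\mc F$.
\end{lemma}

\begin{proof}
By the first relation of Lemma \ref{relations}, we may assume that $y=\sum_\alpha y_\alpha$, where the words $y_\alpha=[a_1^\alpha]_{i_1^\alpha}\cdots[a_k^\alpha]_{i_k^\alpha}$ have the same length $k$. Let $\xi_\alpha=\xi(a_1^\alpha,\dots,a_k^\alpha)\in\mc E$ be as in Lemma \ref{tl}.

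The uniform state on $\C^N$ has index $N$, so the same lemma applies to it and gives a Hilbert space $\mc E'$. Let $\eta_\alpha\in\mc E'$ be the vector attached to the minimal projections numbered $i_1^\alpha,\dots,i_k^\alpha$. If $\mathbf i$ is the multi-index of $y_\alpha^*y_{\alpha'}$, then $\langle\eta_\alpha,d_\pi\eta_{\alpha'}\rangle$ equals $\delta^{-|\pi|}$ when $\pi\leq\ker\mathbf i$, and is zero otherwise.

By \eqref{euler}, the inverse of the Gram matrix \eqref{gram} is
\[
W'(\pi,\sigma)=\delta^{|\pi|+|\sigma|-2k}\,W_{NC(2k),N}(\pi,\sigma).
\]
Use bars for conjugate Hilbert spaces and conjugate algebras, and put
\[
\Omega=\sum_{\pi,\sigma}W'(\pi,\sigma)\,\overline{d_\pi}\otimes d_\sigma,\qquad\zeta=\sum_\alpha\overline{\eta_\alpha}\otimes\xi_\alpha\in\overline{\mc E'}\otimes\mc E .
\]
Comparing with the definition of $\Psi$, we find $\Psi(y^*y)=\delta^{2k}\langle\zeta,\Omega\zeta\rangle$.

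Since $W'$ inverts the Gram matrix, $\Omega=\sum_b\bar b\otimes b$ for any orthonormal basis $(b)$ of $TL_{2k}(\delta)$ with respect to $\Tr$. If $(e^\lambda_{pq})$ are matrix units for the simple summands, this gives
\[
\Omega=\sum_\lambda\Tr(e_{11}^\lambda)^{-1}\sum_{p,q}\overline{e^\lambda_{pq}}\otimes e^\lambda_{pq}.
\]
Each inner sum is a positive multiple of a projection, so $\Omega\geq0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{average}]
Let $\mc K$ be the GNS space of the positive functional $\varphi\circ\Psi$, and let $\rho_i(a)$ be left multiplication by $[a]_i$. By Lemma \ref{relations}, $\rho_i$ is a unital $*$-representation of $\mc A$ on a dense subspace. It is bounded because $\mc A$ is spanned by unitaries. Its coefficients between words are combinations of the normal functionals $a\mapsto\varphi(E^{(\sigma)}[\dots,a,\dots])$, so it is normal. It is faithful since $\langle1,\rho_i(a)1\rangle=\varphi(E(a))$. The third relation reads $\sum_i\rho_i(a)=N\rho_j(E(a))$ for every $j$. This shows both that the $\rho_j$ agree on $\mc B$ and that they have the required average.
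\end{proof}

\section{Invariant families and their envelopes}\label{sec:env}

Let $G$ be one of $O_n^+,H_n^+,S_n^+$. Systems and envelopes are understood to be of the corresponding type. A \emph{term} is an expression built from matrix variables and $1$ by products and $\tr$. For $H_n^+$ we also allow $\Delta$, and for $S_n^+$ both $\Delta$ and $J$. The envelope of a self-adjoint family is the $\sigma$-weakly closed span of the terms in its members.

For a von Neumann algebra $P$, matrices $Y_1,\dots,Y_k\in M_n(P)$ and $\pi\in D(2k)$, put
\[
C_\pi(Y_1,\dots,Y_k)=\sum_{\mathbf i:\ \pi\leq\ker\mathbf i}(Y_1)_{i_1i_2}\cdots(Y_k)_{i_{2k-1}i_{2k}}\in P .
\]

\begin{lemma}\label{terms}
$C_\pi(Y_1,\dots,Y_k)$ is a power of $n$ times $\tr$ of a term in $Y_1,\dots,Y_k$. The power and the term depend only on $\pi$. For $\sigma\in NC(k)$ we have $C_{\widetilde\sigma}=n^{|\sigma|}\tr^{(\sigma)}$.
\end{lemma}

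\begin{proof}
We use induction on $k+|\pi|$. Let $V$ be an interval block of $\pi$. There are four cases.

If $V=\{2l-1,2l\}$, summing over its index gives $n\tr(Y_l)$. Either $k=1$ and we are done, or this factor can be absorbed in a neighbouring matrix.

If $V=\{2l,2l+1\}$, delete $V$ and replace $Y_l,Y_{l+1}$ by their product.

If $V$ strictly contains some pair $\{2l-1,2l\}$, it contains $2l-2$ or $2l+1$. Replace $Y_{l-1}$ by $Y_{l-1}\Delta(Y_l)$, or $Y_{l+1}$ by $\Delta(Y_l)Y_{l+1}$, accordingly. Then delete $Y_l$ and its two points.

Otherwise $V$ is a singleton. If $V=\{2l\}$, use $\sum_j(Y_l)_{ij}=n(Y_lJ)_{ii}$ to merge $V$ with the block of $2l-1$. The case $V=\{2l-1\}$ is symmetric.

Each step stays within the given class of partitions. Only the first two cases occur for pairings, and they give the last assertion. The fourth case does not occur if all blocks are even.
\end{proof}

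\begin{definition}
A \emph{realization} of a system is an injective normal unital $*$-homomorphism $\rho:\mc A\to M_n(P)$, for some von Neumann algebra $P$, such that $\rho\circ E=\tr\circ\rho$. When $F$ and $e$ are present, we also require $\rho\circ F=\Delta\circ\rho$ and $\rho(e)=J$.
\end{definition}

This definition involves neither a state on $P$ nor any invariance.

\begin{proposition}\label{envelope}
Passing to the envelope gives a bijection from the distributions of self-adjoint $G$-invariant families over W$^*$-probability spaces onto the isomorphism classes of systems which have a realization. The fixed point algebra is $\mc B$, and
\begin{equation}\label{general}
\varphi\bigl(x^{(r_1)}_{j_1j_2}\cdots x^{(r_k)}_{j_{2k-1}j_{2k}}\bigr)=\sum_{\substack{\pi,\sigma\in D(2k)\\ \sigma\leq\ker\mathbf j}}W_{D(2k),n}(\pi,\sigma)\,\varphi\bigl(C_\pi(X_{r_1},\dots,X_{r_k})\bigr).
\end{equation}
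\end{proposition}

\begin{proof}
For any $P$, consider the injective normal $*$-homomorphism
\[
\gamma:M_n(P)\to M_n(P\,\overline\otimes\,L^\infty(G)),\qquad\gamma(Y)=u^tYu,\qquad\gamma(Y)_{ij}=\sum_{p,q}y_{pq}\otimes u_{pi}u_{qj}.
\]
Orthogonality of $u$ gives $\tr(\gamma(Y))=\tr(Y)\otimes1=\gamma(\tr(Y))$. For $H_n^+$ and $S_n^+$, both $\Delta(\gamma(Y))$ and $\gamma(\Delta(Y))$ have entries $\delta_{ij}\sum_py_{pp}\otimes u_{pi}^2$. For $S_n^+$ we have $\gamma(J)=J$. So $\gamma$ commutes with the formation of terms. The Weingarten formula gives
\begin{equation}\label{integrate}
\bigl(\id\otimes\textstyle\int\bigr)\bigl(\gamma(Y_1)_{j_1j_2}\cdots\gamma(Y_k)_{j_{2k-1}j_{2k}}\bigr)=\displaystyle\sum_{\substack{\pi,\sigma\in D(2k)\\ \sigma\leq\ker\mathbf j}}W_{D(2k),n}(\pi,\sigma)\,C_\pi(Y_1,\dots,Y_k).
\end{equation}

Suppose that two self-adjoint families have the same distribution. The states are faithful, so there is a state-preserving isomorphism of the von Neumann algebras of their entries which matches the entries. It induces an isomorphism of the envelopes. An envelope is realized by its inclusion in $M_n(M)$. The map is therefore well defined.

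For an invariant family, applying $\varphi$ to \eqref{integrate} gives \eqref{general}. By Lemma \ref{terms} the right hand side depends only on the envelope, so the map is injective. The same lemma and \eqref{integrate} show that the range of $(\id\otimes\int)\beta$ lies in $\mc B$. Conversely, $\beta$ applied entrywise agrees with $\gamma$ on terms, and hence on the envelope. So $\beta(b)=b\otimes1$ for $b\in\mc B$. This identifies the fixed point algebra.

For surjectivity let $\rho$ be a realization of a system, and use it to identify $\mc B$ with a von Neumann subalgebra of $P$. Put $X_r=\gamma(\rho(a_r))$, and let $M\subset P\,\overline\otimes\,L^\infty(G)$ be generated by the entries of these matrices. By \eqref{integrate} and Lemma \ref{terms}, the faithful normal map $\id\otimes\int$ sends $M$ into $\mc B$. Hence $\varphi\circ(\id\otimes\int)$ is a faithful normal state on $M$. By \eqref{integrate} its moments have the form \eqref{easy}, so the family is $G$-invariant. Finally $\gamma\circ\rho$ commutes with the formation of terms and preserves the state on $\mc B$. It is therefore an isomorphism of the given system onto the envelope.
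\end{proof}

\section{The free orthogonal case}\label{sec:o}

The first step below is an elementary counterpart of the twisting relation between the projective version of $O_n^+$ and $S_{n^2}^+$ found in \cite{bbc}. Let $U_1,\dots,U_{n^2}\in M_n(\C)$ be unitaries which are orthonormal for $\tr$, for instance the products of powers of the clock and shift matrices. Then $n^{-2}\sum_kU_kYU_k^*=\tr(Y)$ for every operator matrix $Y$. The vectors $n^{-1/2}\sum_iU_ke_i\otimes e_i$ form an orthonormal basis of $\C^n\otimes\C^n$. Their rank one projections $Q_k$ satisfy $(\tr\otimes\id)(Q_k)=n^{-2}$.

\begin{proof}[Proof of Theorem \ref{orth}]
We claim that an $O$-system has a realization if and only if $E$ is an average of $n^2$ representations. Given a realization $\rho$, take $\rho_k=U_k\rho(\cdot)U_k^*$. These agree on $\mc B$, and their average is $\rho\circ E$. Conversely, given $\rho_1,\dots,\rho_{n^2}$ on $\mc K$, let $P=M_n(\C)\otimes B(\mc K)$ and
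\[
\rho(a)=\sum_kQ_k\otimes\rho_k(a)\in M_n(\C)\otimes P .
\]
This is a normal unital $*$-homomorphism with $\tr(\rho(a))=1\otimes1\otimes\rho_0(E(a))=\rho(E(a))$. It is injective because $\rho_0\circ E$ is faithful. This proves the claim. Theorem \ref{average}, Proposition \ref{envelope} and Lemma \ref{terms} now give everything except the statement about traces.

If $\varphi$ is a trace on the algebra of the entries, then $\varphi\circ\tr$ is a trace on the envelope. Conversely, let $\tau=\varphi\circ E$ be a trace. If $i_1<\dots<i_l=k$ is the block of $\pi$ containing $k$, then
\[
\varphi\bigl(E^{(\pi)}[c_1,\dots,c_k]\bigr)=\tau(b_0c_{i_1}b_1\cdots b_{l-1}c_k),
\]
where the $b_j\in\mc B$ come from the other blocks. Moving $c_k$ to the front shows that this number is unchanged when $\pi$ and the arguments are rotated together. Rotating $\pi$ by one step rotates $\widetilde\pi$ by two, and the Weingarten matrix is invariant under rotation. So the moments \eqref{moments} are cyclically invariant.
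\end{proof}

If $\mc B=\C$ and $KE-\id$ is positive, then $E(p)\geq1/K$ for every nonzero projection $p$. So $\mc A$ is finite dimensional. With \eqref{stateindex}, Theorem \ref{orth} gives the following description of the orbits.

\begin{proposition}\label{ergodic}
For $n\geq 2$, the ergodic $O_n^+$-invariant distributions correspond bijectively to the isomorphism classes of finite dimensional C$^*$-algebras with a self-adjoint generating family and a faithful state $\sum_\alpha\Tr(\Lambda_\alpha\,\cdot\,)$ such that $\Tr(\Lambda_\alpha^{-1})\in I_{n^2}$ for each simple summand. \qed
\end{proposition}

\begin{proof}[Proof of Theorem \ref{mult}]
Here the algebra is spanned by the spectral projections $P_\alpha$, and $E(P_\alpha)=m_\alpha/n$. It is commutative, so the distribution is tracial. The condition in Proposition \ref{ergodic} is $n/m_\alpha\in I_{n^2}$. For $N=n^2$ the two recursions give $n/t_k=q_k$, and hence $n/t_\infty=q_\infty$. All multiplicities are at least $q_1=1/n$, and we may take $n^2$ of them equal to $1/n$.
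\end{proof}

\begin{example}
For $n=2$ the allowed multiplicities are $\frac12,\frac23,\frac34,\dots$ and the points of $[1,2]$. The lists with at most two entries are $(2)$, $(1,1)$ and $(1-\frac1p,1+\frac1p)$ for integers $p\geq2$. There are exactly five others:
\[
(\tfrac12,\tfrac12,1),\quad(\tfrac12,\tfrac12,\tfrac12,\tfrac12),\quad(\tfrac23,\tfrac23,\tfrac23),\quad(\tfrac12,\tfrac34,\tfrac34),\quad(\tfrac12,\tfrac23,\tfrac56).
\]
In Lemma \ref{tl} a multiplicity $q_k$ produces an arm of length $k$, and one in $[q_\infty,n]$ produces an infinite arm. These five lists give the graphs $D_\infty$, $\widetilde D_4$, $\widetilde E_6$, $\widetilde E_7$ and $\widetilde E_8$.
\end{example}

\subsection{Infinite matrices as limits}
For a function $\kappa$ on nonempty words $\mathbf r=(r_1,\dots,r_k)$ and $\sigma\in NC(k)$, write $\kappa^\sigma(\mathbf r)=\prod_{V\in\sigma}\kappa(\mathbf r|_V)$. A family of infinite matrices is uniformly $R$-cyclic with respect to $\varphi$ exactly when
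\begin{equation}\label{rcyclic}
\varphi\bigl(x^{(r_1)}_{j_1j_2}\cdots x^{(r_k)}_{j_{2k-1}j_{2k}}\bigr)=\sum_{\sigma\in NC(k),\ \widetilde\sigma\leq\ker\mathbf j}\kappa^\sigma(\mathbf r),
\end{equation}
where $\kappa(\mathbf r)$ is the free cumulant of $x_{11}^{(r_1)},\dots,x_{11}^{(r_k)}$, see \cite[Section 5]{cs}.

\begin{lemma}\label{converge}
Consider ergodic $O_n^+$-invariant families $Y_{1,n},\dots,Y_{s,n}$, with $n\to\infty$. They converge to the distribution \eqref{rcyclic} if and only if the scalars
\[
p_n(\mathbf r)=n^{1-k}\tr(Y_{r_1,n}\cdots Y_{r_k,n})
\]
converge to $\kappa(\mathbf r)$ for every nonempty word $\mathbf r$.
\end{lemma}

\begin{proof}
By \eqref{moments}, the moments have the form \eqref{easy} with
\[
c_{\widetilde\sigma,\mathbf r}=\sum_{\pi\in NC(k)}n^kW_{NC_2(2k),n}(\widetilde\pi,\widetilde\sigma)\,p_n^\pi(\mathbf r).
\]
Each coefficient is itself a moment, namely the one with $\ker\mathbf j=\widetilde\sigma$. So convergence to \eqref{rcyclic} means that $c_{\widetilde\sigma,\mathbf r}\to\kappa^\sigma(\mathbf r)$ for all $\sigma$ and $\mathbf r$. The matrix $n^kW_{NC_2(2k),n}$ tends to the identity, because its inverse does. The condition is therefore equivalent to $p_n^\pi(\mathbf r)\to\kappa^\pi(\mathbf r)$ for all $\pi$ and $\mathbf r$.
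\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
(1) Let $y_r$ be the $m\times m$ corner of $X_r$, divided by $m$. By \eqref{rcyclic} and \eqref{euler},
\[
(\Tr\otimes\varphi)(y_{r_1}\cdots y_{r_k})=\sum_{\sigma\in NC(k)}m^{1-|\sigma|}\kappa^\sigma(\mathbf r),
\]
which tends to $\kappa(\mathbf r)$ as $m\to\infty$. In the GNS representation of $\Tr\otimes\varphi$, compress the $y_r$ to the span of the words of length at most $m$ applied to the cyclic vector. This does not change the moments of order at most $m$. Then add a small multiple of the trace to the vector functional. We conclude that $\kappa$ is a pointwise limit of functions
\[
\mathbf r\mapsto\Tr(\Lambda a_{r_1}\cdots a_{r_k}),
\]
where $(a_r)$ is a self-adjoint family in some $M_d(\C)$ and $\Lambda$ is positive and invertible.

Fix such data. For large $n$, give $M_d(\C)\oplus\C$ the state with density $n^{-1}\Lambda\oplus(1-n^{-1}\Tr\Lambda)$. Its index is $n\Tr(\Lambda^{-1})\oplus(1-n^{-1}\Tr\Lambda)^{-1}$. For large $n$ this is at most $n^2/2\leq t_\infty$, so the state is $n^2$-admissible. As in the proof of Theorem \ref{orth}, it has a realization. Restrict the realization to the subalgebra generated by the elements $na_r\oplus0$. Proposition \ref{envelope} then gives an ergodic family with $p_n(\mathbf r)=\Tr(\Lambda a_{r_1}\cdots a_{r_k})$. Letting the data vary slowly enough with $n$, we conclude by Lemma \ref{converge}.

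(2) By \cite{mip} there is a separable tracial von Neumann algebra $(L,\tau)$ with no trace-preserving embedding in an ultrapower of the hyperfinite II$_1$ factor. Embeddability can be tested on finitely generated subalgebras, so we may assume that $L$ is generated by self-adjoint elements $a_1=1,a_2,\dots,a_s$. Let $(s_i)$ be free standard semicircular variables which are free from $L$, and put $x_{ij}^{(r)}=s_ia_rs_j$. This family is tracial. By the formula for cumulants with products as arguments, it satisfies \eqref{rcyclic} with $\kappa(\mathbf r)=\tau(a_{r_1}\cdots a_{r_k})$; see \cite{ns} and \cite[Section 7]{cs}.

Suppose that it is a limit of tracial ergodic families $Y_{r,n}$. Then $\psi_n=n\tr$ is a positive trace on the finite dimensional envelope $\mc A_n$. By Lemma \ref{converge}, the self-adjoint elements $y_r=Y_{r,n}/n$ satisfy
\[
\psi_n(y_{r_1}\cdots y_{r_k})\to\tau(a_{r_1}\cdots a_{r_k})\qquad(k\geq1).
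\]
Let $f$ be the spectral projection of $y_1$ for $[\frac12,\infty)$. Since $|y_1-f|\leq2|y_1^2-y_1|$, we have $\|y_1-f\|_p\to0$ in $L^p(\psi_n)$ for even $p$. The norms $\|y_r\|_p$ are bounded for even $p$. By interpolation, both statements hold for $2\leq p<\infty$. Hence $\psi_n(f)=\|f\|_2^2\to1$, and H\"older's inequality gives
\[
\psi_n(fy_{r_1}f\cdots fy_{r_k}f)\to\tau(a_{r_1}\cdots a_{r_k}).
\]
So the elements $fy_rf$ of the finite dimensional algebras $f\mc A_nf$, with the normalized traces, converge in moments to $(a_r)$. Truncating their spectra at a constant larger than all $\|a_r\|$ changes them by $o(1)$ in each $L^p$ with $p<\infty$. Therefore $L$ embeds in a tracial ultraproduct of finite dimensional algebras, which is a contradiction.
\end{proof}

\begin{remark}\label{integer}
For a single self-adjoint matrix, the numbers $p_n$ are the moments of $\nu_n=\sum_\alpha m_\alpha\delta_{\lambda_\alpha/n}$. The free cumulants of order $k\geq2$ of the limit $x_{11}$ are $\int t^{k-2}\,d\mu(t)$ for a compactly supported measure $\mu$, and its free L\'evy measure is $t^{-2}\mu$ on $\mathbb R\setminus\{0\}$. By Lemma \ref{converge} and the method of moments, $t^2\nu_n\to\mu$ weakly. So the free L\'evy measure is the vague limit, away from $0$, of the multiplicity measures $\nu_n$. For $u^tAu$ the multiplicities are those of the scalar matrix $A$, and the limit is then integer-valued.
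\end{remark}

\section{The free hyperoctahedral and permutation cases}\label{sec:h}

Let $n\geq4$ and $\omega=e^{2\pi i/n}$. We combine two averages into one realization by a Fourier transform.

\begin{lemma}\label{glue}
Suppose that $F$ is the average of $\rho_1,\dots,\rho_n$ on $\mc K$, with common restriction $\rho_0$ to $\mc D$. Suppose also that $E|_{\mc D}$ is the average of the representations $\theta_i=V_i\rho_0(\cdot)V_i^*$, for some unitaries $V_1,\dots,V_n:\mc K\to\mc H$. Then
\[
\rho(a)_{ij}=\frac1n\sum_{k=1}^n\omega^{(i-j)k}\,V_i\rho_k(a)V_j^*
\]
defines an injective normal unital $*$-homomorphism $\rho:\mc A\to M_n(B(\mc H))$ with $\rho\circ F=\Delta\circ\rho$ and $\rho\circ E=\tr\circ\rho$.
\end{lemma}

\begin{proof}
The map $\rho$ is the conjugate of the faithful representation $\diag(\rho_1,\dots,\rho_n)$ by the unitary matrix $(n^{-1/2}\omega^{ik}V_i)_{i,k}$. For $d\in\mc D$ we have $\rho(d)_{ij}=\delta_{ij}\theta_i(d)$, and for $a\in\mc A$ we have $\rho(a)_{ii}=\theta_i(F(a))$. This gives the first identity. If $\theta_0$ is the common restriction of the $\theta_i$ to $\mc B$, then
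\[
\tr(\rho(a))=\frac1n\sum_i\theta_i(F(a))=\theta_0(E(a)),
\]
which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hyper}]
By Proposition \ref{envelope} we must decide which systems have a realization. Let $\rho$ be one. The representations $Z^k\rho(\cdot)Z^{-k}$ agree on $\mc D$, and by \eqref{clock} their average is $\rho\circ F$. The representations $d\mapsto\rho(d)_{ii}$ of $\mc D$ agree on $\mc B$, and exhibit $E|_{\mc D}$ as an average. By Theorem \ref{average}, both $F$ and $E|_{\mc D}$ are $n$-admissible. This proves necessity in (1) and (2).

For sufficiency in (1), Theorem \ref{average} writes $F$ as an average of $\rho_1,\dots,\rho_n$, and $E|_{\mc D}$ as an average of faithful representations $\theta_1,\dots,\theta_n$. Tensor all of them with the identity on a Hilbert space of sufficiently large infinite dimension. The faithful normal representations $\rho_0,\theta_1,\dots,\theta_n$ of $\mc D$ then become unitarily equivalent, and Lemma \ref{glue} applies.

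For sufficiency in (2), write $F$ as an average of $\rho_1,\dots,\rho_n$. Since $F(e)=1/n$, the projections $e_k=\rho_k(e)$ sum to $1$. They are therefore mutually orthogonal, and
\[
V_i=\sum_k\omega^{-ik}e_k
\]
is unitary. By \eqref{jones} we have $ebe=be$ for all $b\in\mc B$, so $e$ commutes with $\mc B$. Hence the representations $\theta_i=V_i\rho_0(\cdot)V_i^*$ of $\mc D$ all agree with $\rho_0$ on $\mc B$. For $d\in\mc D$,
\[
\frac1n\sum_i\theta_i(d)=\sum_ke_k\rho_0(d)e_k=\sum_k\rho_k(ede)=\rho_0(E(d)).
\]
So Lemma \ref{glue} applies again. Since $V_ie_kV_j^*=\omega^{-(i-j)k}e_k$, the resulting homomorphism satisfies $\rho(e)_{ij}=n^{-1}\sum_ke_k=1/n$. Thus $\rho(e)=J$, and $\rho$ is a realization.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

Theorem \ref{orth} places no condition on an inclusion other than its index. Let $\mc B\subset\mc A$ be II$_1$ factors with the trace-preserving expectation, and suppose that $\mc A$ is finitely generated. Then this inclusion is the envelope of a tracial $O_n^+$-invariant family exactly when $[\mc A:\mc B]\in I_{n^2}$. Every index up to $n^2-2$ is allowed, and none strictly between $n^2-1$ and $n^2$. Since $I_4=[1,2]\cup\{2+2/k:k\geq1\}$, Jones' theorem \cite{jones} leaves exactly the indices $1,2,3,4$ when $n=2$.

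A uniformly random relabelling of a graph determines the graph up to isomorphism. Its quantum version retains much less. If $\Gamma$ is the adjacency matrix of a strongly regular graph on $n\geq4$ vertices, its envelope for $S_n^+$ is spanned by $1$, $J$ and $\Gamma$, and $\mc D=\mc B=\C$. By Theorem \ref{hyper}, the distribution of the entries of $u^t\Gamma u$ depends only on the parameters of the graph.

We have not treated the free bistochastic group $B_n^+$, the fourth quantum group considered in \cite{cs}. Lemma \ref{terms} uses $\Delta$ to handle singletons, and $\Delta$ does not commute with conjugation by $B_n^+$. A classification in that case would need an additional operation which turns column vectors into row vectors.

Finally, \eqref{moments} determines the law of $x_{11}$ for each orbit in Theorem \ref{mult}. For classical unitary orbits the corresponding law is a B-spline whose knots are the eigenvalues. We do not know a closed form for general multiplicities in the quantum case.

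\end{document}
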